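# Asymptotic regularity and error bounds for nonsmooth constraint systems with applications to complementarity-constrained and bilevel programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a single point, asymptotic regularity and metric subregularity are independent constraint qualifications. We determine how they are related once the right-hand side of the system may vary. Our main result is a counterpart of the Mordukhovich criterion for error bounds: on each open part of the graph of a set-valued mapping, the supremum of the moduli of metric subregularity equals the best bound on the *shortest* Lagrange multipliers. This holds for all definable mappings with closed graph and for all disjunctive systems with continuously differentiable data, without convexity or Clarke regularity. For the second class, asymptotic regularity under small perturbations is already equivalent to a uniform error bound. For standard nonlinear programs, both are equivalent to the relaxed constant positive linear dependence condition (RCPLD). We also settle whether nonsmooth RCPLD yields an error bound. Its Clarke version always does. Its limiting version does for definable data, but can fail to do so for a minimum of three $C^\infty$ functions.

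**MSC:** 49J52, 49J53, 90C31, 90C33

## 1 Introduction

Two kinds of weak constraint qualifications are in common use for a constraint system $0\in\Phi(z)$. *Metric subregularity*, i.e., a local error bound, underlies exact penalization and the calculus of normal cones. *Asymptotic regularity* ensures that limits of approximately stationary points are stationary. It goes back to Andreani et al. (2016) and was carried over to nonsmooth problems by Mehlitz (2020, 2021). It is known that neither property implies the other. At the origin, the system $-z^2\le0$ has only the first one, while $z_1\le0$, $(z_1+z_2^2)^3\le0$ has only the second.

Nevertheless, both tend to be verified by the same criteria. For Lipschitzian programs, Mehlitz (2021, Figure 3.1) derives asymptotic regularity from a nonsmooth Mangasarian–Fromovitz condition, from piecewise affine data, and from a nonsmooth version of RCPLD. The first two conditions give error bounds by classical results. For the third, Xu and Ye (2020) obtained an error bound when the constraint functions are Clarke regular. This excludes the minimum functions which model disjunctions.

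All three criteria allow one to select bounded multipliers. We show that this feature characterizes uniform error bounds. Let $\Lambda(z,w,\eta)$ be the set of multipliers associated with the negative objective gradient $\eta$ at a solution $z$ of $w\in\Phi(z)$. By the Mordukhovich criterion (Rockafellar and Wets, 1998, Theorem 9.43), the modulus of metric regularity is the supremum of the norms of *all* multipliers with $\|\eta\|\le1$. It is infinite for degenerate systems. Let $\operatorname{mult}\Phi(z,w)$ be the corresponding supremum over the *shortest* multipliers. We prove

$$
\sup_{(z,w)\in O}\operatorname{subreg}\Phi(z,w)=\sup_{(z,w)\in O}\operatorname{mult}\Phi(z,w) \tag{1.1}
$$

for each relatively open subset $O$ of the graph of $\Phi$ in two settings:

- $\Phi$ has a closed definable graph, e.g., a semialgebraic one;
- $\Phi(z)=F(z)-K$, where $F$ is merely $C^1$ and $K$ is a finite union of convex polyhedra.

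In the second setting, no bound needs to be assumed: asymptotic regularity at all nearby points of the graph is equivalent to a uniform error bound. In particular, RCPLD turns out to be necessary and sufficient for uniform error bounds in smooth nonlinear programming. This parallels the equivalence of the Mangasarian–Fromovitz condition and metric regularity (Robinson, 1976).

Let us comment on the closest earlier work. That error bounds yield bounded multipliers is standard, see Ioffe and Outrata (2008). Converse results are known for convex and subsmooth mappings (Zheng and Ng, 2007, 2009). For smooth constraint systems, bounded multipliers were used to obtain error bounds by Minchenko and Stakhovski (2011) and Gfrerer and Mordukhovich (2017). Sufficiency of smooth RCPLD is due to Andreani et al. (2012) and Guo et al. (2014), and Xu and Ye (2023) treat disjunctive systems by imposing RCPLD on each branch. The usual argument projects onto the feasible set and then uses an approximate supporting hyperplane, which is not available in our settings. To the best of our knowledge, (1.1) is new in both of them. Examples 4.4 and 4.5 show that our hypotheses cannot simply be dropped.

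The paper is organized as follows. Section 2 collects preliminaries, and Section 3 contains the main theorems. In Section 4, we turn to Lipschitzian programs and RCPLD. Section 5 deals with complementarity-constrained and bilevel problems, and Section 6 concludes.

## 2 Notation and preliminaries

All norms are Euclidean, and $\limsup$ of sets is the outer limit. We write $\mathcal T_A$, $\widehat{\mathcal N}_A$, and $\mathcal N_A$ for the tangent, regular normal, and limiting normal cone to a set $A$. The limiting and Clarke subdifferentials are $\partial$ and $\partial^{\rm c}$, and $\partial^\square$ stands for either. Fermat's rule and the sum rule are used freely, see Rockafellar and Wets (1998).

### 2.1 Variational analysis

Throughout, $\Phi\colon\mathbb R^n\rightrightarrows\mathbb R^m$ has a closed graph. For $(z,w)\in\operatorname{gph}\Phi$, we set

$$
\begin{aligned}
\Lambda(z,w,\eta)&:=\{\lambda\mid(\eta,-\lambda)\in\mathcal N_{\operatorname{gph}\Phi}(z,w)\},\\
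\mathcal M(z,w)&:=\{\eta\mid\Lambda(z,w,\eta)\ne\varnothing\},\\
\operatorname{mult}\Phi(z,w)&:=\sup\{\operatorname{dist}(0,\Lambda(z,w,\eta))\mid\eta\in\mathcal M(z,w),\ \|\eta\|\le1\}.
\end{aligned}
$$

Thus, $\mathcal M(z,w)$ is the range of the limiting coderivative. Following Mehlitz (2020), $\Phi$ is *asymptotically regular* at $(\bar z,\bar w)\in\operatorname{gph}\Phi$ if

$$
\limsup_{(z,w)\to(\bar z,\bar w)}\mathcal M(z,w)\subset\mathcal M(\bar z,\bar w),
$$

the limit being taken within the graph. The modulus $\operatorname{subreg}\Phi(\bar z,\bar w)$ is the infimum of all $\kappa>0$ such that

$$
\operatorname{dist}(z,\Phi^{-1}(\bar w))\le\kappa\operatorname{dist}(\bar w,\Phi(z))\quad\text{for all $z$ near $\bar z$.}
$$

A sequence $(z^k,w^k,\eta^k)$ is called *$\kappa$-critical* at $(\bar z,\bar w)$ if $(z^k,w^k)\to(\bar z,\bar w)$ within the graph, $w^k\ne\bar w$, and

$$
\frac{w^k-\bar w}{\|w^k-\bar w\|}\in\Lambda(z^k,w^k,\eta^k),\qquad\sup_k\kappa\|\eta^k\|<1 .
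$$

The following facts are known, see Mehlitz (2020), Ioffe and Outrata (2008), and Kruger (2015), respectively. We include proofs since the constants matter.

**Lemma 2.1.** *Fix $(\bar z,\bar w)\in\operatorname{gph}\Phi$ and $\kappa>0$, and set $Z:=\Phi^{-1}(\bar w)$.*

*(a) We have $\mathcal N_Z(\bar z)\subset\limsup_{(z,w)\to(\bar z,\bar w)}\mathcal M(z,w)$.*

*(b) If $\operatorname{subreg}\Phi(\bar z,\bar w)\le\kappa$, then each $\eta\in\widehat{\mathcal N}_Z(\bar z)$ admits some $\lambda\in\Lambda(\bar z,\bar w,\eta)$ with $\|\lambda\|\le\kappa\|\eta\|$.*

*(c) If $\operatorname{subreg}\Phi(\bar z,\bar w)>\kappa$, then there is a $\kappa$-critical sequence at $(\bar z,\bar w)$.*

*Proof.* We may assume $\bar w=0$.

(a) For $\eta\in\widehat{\mathcal N}_Z(\bar z)$, there is a $C^1$ function $f$ with $\nabla f(\bar z)=-\eta$ whose unique minimizer on $Z$ is $\bar z$ (Rockafellar and Wets, 1998, Theorem 6.11). Let $(z^k,w^k)$ minimize $f(z)+k\|w\|^2$ over the intersection of $\operatorname{gph}\Phi$ with a closed ball around $(\bar z,0)$. Then $(z^k,w^k)\to(\bar z,0)$, and $-\nabla f(z^k)\in\mathcal M(z^k,w^k)$ for large $k$. A diagonal argument covers limiting normals.

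(b) Fix $\varepsilon>0$. For $(z,w)\in\operatorname{gph}\Phi$ near $(\bar z,0)$, a projection $p$ of $z$ onto $Z$ satisfies $\|z-p\|\le(\kappa+\varepsilon)\|w\|$ and $\|p-\bar z\|\le2\|z-\bar z\|$. Hence, $(\bar z,0)$ is a local minimizer of

$$
-\langle\eta,z\rangle+\varepsilon\|z-\bar z\|+(\kappa+\varepsilon)\|\eta\|\|w\|
$$

on the graph. Apply Fermat's rule and let $\varepsilon\downarrow0$.

(c) Choose $\kappa'$ with $\kappa<\kappa'<\operatorname{subreg}\Phi(\bar z,0)$. There are $(z_0,w_0)\in\operatorname{gph}\Phi$, with $z_0$ arbitrarily close to $\bar z$, such that $d:=\operatorname{dist}(z_0,Z)>\kappa'\|w_0\|$. Take $0<\tau<d-\kappa'\|w_0\|$, and let $(z,w)$ minimize

$$
\|w\|+\tfrac1{\kappa'}\Bigl(\sqrt{\|z-z_0\|^2+\tau^2}-\tau\Bigr)
$$

on the graph. The minimal value is at most $\|w_0\|$. Thus, $\|z-z_0\|<d$ and $\|w\|<d/\kappa'$, and the first estimate forces $w\neq0$. Fermat's rule gives $w/\|w\|\in\Lambda(z,w,\eta)$ with $\|\eta\|\le1/\kappa'$. Since $d\le\|z_0-\bar z\|$, the claim follows. ∎

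### 2.2 Definable sets

We fix an o-minimal structure on the real field, see van den Dries and Miller (1996). Examples are the semialgebraic sets and the structure generated by restricted analytic functions and the exponential. A mapping is definable if its graph is. Normal cone mappings of definable sets are definable. By the curve selection lemma, each point in the closure of a definable set is the limit, as $t\downarrow0$, of a definable $C^1$ curve in that set.

**Lemma 2.2.** *Let $c\colon(0,\varepsilon)\to\mathbb R^d$ be a definable $C^1$ curve.*

*(a) If $c$ lies in a closed definable set $A$, then $\dot c(t)\perp\mathcal N_A(c(t))$ for small $t$.*

*(b) If $\psi$ is definable and locally Lipschitz, then $(\psi\circ c)'(t)=\langle\xi,\dot c(t)\rangle$ for small $t$ and all $\xi\in\partial^{\rm c}\psi(c(t))$.*

*(c) If $0\ne c(t)\to0$ as $t\downarrow0$, then $\dot c(t)\ne0$ for small $t$, and $\langle c,\dot c\rangle/(\|c\|\|\dot c\|)\to1$.*

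*Proof.* For small $t$, the curve stays in one stratum of any given definable stratification. Hence, (a) and (b) follow from the projection formula of Bolte et al. (2007, Proposition 4).

In (c), the monotonicity theorem shows that $\dot c\neq0$ for small $t$ and that $\dot c/\|\dot c\|$ has a limit $e$. Then $\langle e,\dot c\rangle\ge\|\dot c\|/2$ near $0$, so the length $\ell(t)$ of $c|_{(0,t)}$ is finite. Integration gives $c(t)=\ell(t)(e+o(1))$. ∎

### 2.3 Disjunctive sets

A set is *disjunctive* if it is a finite union of convex polyhedra. A mapping with disjunctive graph is metrically subregular at all points of its graph with a common modulus (Robinson, 1981).

For a disjunctive cone $T$, let $L(T)$ be the largest subspace $L$ with $T+L=T$, and put $N(T):=\mathcal N_T(0)$. Given a disjunctive set $K$ and $\bar y\in K$, let $\mathfrak T$ be the family of tangent cones to $\mathcal T_K(\bar y)$ at its points.

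**Lemma 2.3.** *The family $\mathfrak T$ is finite, and the following assertions hold.*

*(a) For $y\in K$ near $\bar y$, the cone $T:=\mathcal T_K(y)$ belongs to $\mathfrak T$ and satisfies $y-\bar y\in L(T)$ and $\mathcal N_K(y)=N(T)$. Each member of $\mathfrak T$ arises in this way for points $y$ arbitrarily close to $\bar y$.*

*(b) For $T\in\mathfrak T$ and $v\in T$, the cone $T':=\mathcal T_T(v)$ belongs to $\mathfrak T$ and coincides with $T$ near $v$. Moreover,*

$$
L(T)+\mathbb Rv\subset L(T'),\qquad\mathcal N_T(v)=N(T')\subset N(T)\subset L(T)^\perp .
$$

*Proof.* A disjunctive set $D$ has finitely many tangent cones and coincides with $y+\mathcal T_D(y)$ near each $y\in D$. Tangent and normal cones to a cone are constant along open rays. Tangent cones to $T$ inherit the invariance under $L(T)$, and normals are orthogonal to $L(T)$. Finally, $\mathcal T_P(v)=P+\mathbb Rv$ holds for each convex polyhedral cone $P\ni v$. All assertions follow from these observations. ∎

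We say that $\Phi$ is a *smooth disjunctive mapping* if $\Phi(z)=F(z)-K$ with $F$ of class $C^1$ and $K$ disjunctive. In this case,

$$
\Lambda(z,w,\eta)=\{\lambda\in\mathcal N_K(F(z)-w)\mid F'(z)^\top\lambda=\eta\}. \tag{2.1}
$$

## 3 Error bounds, bounded multipliers, and asymptotic regularity

**Definition 3.1.** We call $\Phi$ *uniformly subregular* at $(\bar z,\bar w)\in\operatorname{gph}\Phi$ if $\operatorname{subreg}\Phi$ is bounded on a neighborhood of this point in the graph.

Only the modulus is required to be uniform. The neighborhoods on which the error bounds hold may vary, and perturbed systems may be infeasible. This is the situation in the theorems of Hoffman (1952) and Robinson (1981).

**Theorem 3.2.** *Let $O$ be relatively open in $\operatorname{gph}\Phi$, let $\kappa>0$, and consider the following statements.*

*(a) $\operatorname{subreg}\Phi\le\kappa$ holds on $O$.*

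*(b) Whenever $(z,w)\in O$ and $z$ locally minimizes a $C^1$ function $f$ on $\Phi^{-1}(w)$, there is $\lambda\in\Lambda(z,w,-\nabla f(z))$ with $\|\lambda\|\le\kappa\|\nabla f(z)\|$.*

*(c) $\operatorname{mult}\Phi\le\kappa$ holds on $O$.*

*(d) No point of $O$ admits a $\kappa$-critical sequence.*

*Then (d)⇒(a)⇒(b)⇒(c), and (c) implies asymptotic regularity at each point of $O$. If $\Phi$ is definable or smooth disjunctive, all four statements are equivalent. In particular, (1.1) holds.*

For smooth disjunctive mappings, the bound on the multipliers is automatic. Absorbing $\bar w$ into $F$, we consider a point with $\bar y:=F(\bar z)\in K$ and write $A:=F'(\bar z)$. A cone $T\in\mathfrak T$ is called *tight* if $T\cap\operatorname{Im}A\subset L(T)$.

**Theorem 3.3.** *For a smooth disjunctive mapping $\Phi$, the following statements are equivalent.*

*(a) $\Phi$ is uniformly subregular at $(\bar z,0)$.*

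*(b) $\Phi$ is asymptotically regular at all points of its graph near $(\bar z,0)$.*

*(c) $\Phi$ is asymptotically regular at $(\bar z,w)$ for all $w\in\Phi(\bar z)$ near $0$.*

*(d) Each of the finitely many tight cones $T\in\mathfrak T$ satisfies*

$$
\limsup_{z\to\bar z}F'(z)^\top N(T)\subset A^\top L(T)^\perp . \tag{3.1}
$$

Condition (3.1) holds, for instance, if the subspace $F'(z)^\top L(T)^\perp$ has constant dimension near $\bar z$.

*Proof of the general implications in Theorem 3.2.* Lemma 2.1(c) gives (d)⇒(a), and Lemma 2.1(b) gives (a)⇒(b).

Assume (b), and let $(\eta,-\lambda)$ be a limiting normal to the graph at $(z,w)\in O$. It is a limit of regular normals $(\eta^k,-\lambda^k)$ at points $(z^k,w^k)\in O$, and then $\eta^k\in\widehat{\mathcal N}_{\Phi^{-1}(w^k)}(z^k)$. By (b) and Rockafellar and Wets (1998, Theorem 6.11), $\Lambda(z^k,w^k,\eta^k)$ contains an element of norm at most $\kappa\|\eta^k\|$. Outer semicontinuity of the limiting normal cone yields (c). The same passage to the limit shows that (c) implies asymptotic regularity. ∎

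It remains to prove (c)⇒(d) in Theorem 3.2, as well as Theorem 3.3. The two settings require different arguments.

### 3.1 Definable mappings

Along a definable curve in the graph, all multipliers for the same $\eta$ have the same inner product with $\dot w$, so one short multiplier controls the others. Related uses of stratifications appear in Daniilidis and Drusvyatskiy (2017) and, for value functions, in Bolte et al. (2026).

**Lemma 3.4.** *Let $\Phi$ be definable and admit a $\kappa$-critical sequence at $(\bar z,\bar w)$. Then there is a definable $C^1$ curve $(z(t),w(t),\eta(t))$ such that $(z(t),w(t))\to(\bar z,\bar w)$ within the graph as $t\downarrow0$, $\eta(t)\in\mathcal M(z(t),w(t))$, and*

$$
\langle\eta(t),\dot z(t)\rangle>\kappa\|\eta(t)\|\|\dot w(t)\|\quad\text{for all small }t. \tag{3.2}
$$

*Proof.* Assume $\bar w=0$. For some $\theta<1$, the definable set

$$
\{(z,w,\eta)\mid(z,w)\in\operatorname{gph}\Phi,\ w\ne0,\ \kappa\|\eta\|\le\theta,\ w/\|w\|\in\Lambda(z,w,\eta)\}
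$$

has a point $(\bar z,0,\bar\eta)$ in its closure. Select a curve in this set which tends to that point. Parts (a) and (c) of Lemma 2.2 give, for small $t$,

$$
\langle\eta,\dot z\rangle=\langle w/\|w\|,\dot w\rangle>\theta\|\dot w\|\ge\kappa\|\eta\|\|\dot w\|.\qquad∎
$$

*Proof of (c)⇒(d) in Theorem 3.2 for definable $\Phi$.* Suppose that (d) fails, and take the curve from Lemma 3.4. For small $t$, (c) provides $\lambda\in\Lambda(z(t),w(t),\eta(t))$ with $\|\lambda\|\le\kappa\|\eta(t)\|$. Lemma 2.2(a) yields $\langle\eta(t),\dot z(t)\rangle=\langle\lambda,\dot w(t)\rangle$, contradicting (3.2). ∎

### 3.2 Smooth disjunctive mappings

Curve selection is not available for $C^1$ data. Nor can we argue branch by branch. The system $0\le z_1\perp z_1-z_2^2\ge0$ is metrically regular at the origin, but its branch $z_1=0$, $z_1-z_2^2\ge0$ has no error bound. We use an induction over tangent cones with growing lineality spaces, a device which Gfrerer (2019) employed to derive stationarity conditions.

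For $T\in\mathfrak T$ and $p\in\mathbb R^n$, put $Z_T(p):=\{z\mid F(z)-F(p)\in T\}$. This set is closed and contains $p$.

**Proposition 3.5.** *Let (3.1) hold for all tight cones. Then, for each $T\in\mathfrak T$, there are $C>0$ and a neighborhood $U$ of $\bar z$ such that*

$$
\operatorname{dist}(z,Z_T(p))\le C\operatorname{dist}(F(z)-F(p),T)\qquad\text{for all }z,p\in U. \tag{3.3}
$$

*Proof.* Suppose not. Among the cones violating the assertion, choose $T$ such that $L:=L(T)$ has maximal dimension. Let $Q$ be the orthogonal projection onto $L^\perp$. There are $z^k,p^k\to\bar z$ such that

$$
d_k:=\operatorname{dist}(z^k,Z_T(p^k)),\qquad\rho_k:=\operatorname{dist}(F(z^k)-F(p^k),T)
$$

are positive and satisfy $\rho_k/d_k\to0$. Note that $d_k\le\|z^k-p^k\|\to0$. We write $F_k:=Q(F-F(p^k))$. For cones invariant under $L$, both membership and distance can be tested with $F_k$ in place of $F-F(p^k)$. Subsequences are taken without relabeling.

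*Step 1: points away from the lineality space.* Suppose that $x^k\to\bar z$, that $s_k:=\|F_k(x^k)\|>0$, and that $r_k:=\operatorname{dist}(F_k(x^k),T)=o(s_k)$. We claim that, along a subsequence,

$$
\operatorname{dist}(x^k,Z_T(p^k))=O(r_k). \tag{3.4}
$$

Indeed, we may assume $F_k(x^k)/s_k\to v$, and $v$ is a unit vector in $T\cap L^\perp$. By Lemma 2.3(b), the lineality space of $T':=\mathcal T_T(v)$ strictly contains $L$. Hence, (3.3) holds for $T'$.

The cones $T$ and $T'$ agree near $v$, so $\operatorname{dist}(F_k(x^k),T')=r_k$ for large $k$. We thus find $\tilde x^k\in Z_{T'}(p^k)$ with $\|\tilde x^k-x^k\|=O(r_k)=o(s_k)$. The vectors $F_k(\tilde x^k)/s_k$ lie in $T'$ and tend to $v$. Consequently, they lie in $T$ for large $k$, which proves (3.4).

If $\|F_k(z^k)\|/\rho_k$ were unbounded, (3.4) with $x^k:=z^k$ would give $d_k=O(\rho_k)$ along a subsequence. Therefore,

$$
F_k(z^k)=O(\rho_k). \tag{3.5}
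$$

*Step 2: $T$ is tight.* Otherwise, choose $u$ with $Au\in T\setminus L$, and set $t_k:=\sqrt{\rho_kd_k}$ and $x^k:=z^k+t_ku$. By (3.5) and continuous differentiability,

$$
F_k(x^k)=t_kQAu+o(t_k),\qquad QAu\in T\setminus\{0\}.
$$

Step 1 applies with $r_k=o(t_k)$ and gives $d_k\le t_k\|u\|+o(t_k)$. This contradicts $t_k=o(d_k)$.

*Step 3: solutions with prescribed tangential part.* Put $X:=\{u\mid Au\in L\}$, so that $X^\perp=A^\top L^\perp$, and let $P$ be the orthogonal projection onto $X$. Let $x^k$ minimize

$$
\|P(x-z^k)\|+\tfrac12\|x-p^k\|
$$

over $x\in Z_T(p^k)$. Comparison with $p^k$ shows $x^k\to\bar z$.

We claim that $P(x^k-z^k)=0$ for large $k$. If not, Fermat's rule provides unit vectors $e^k\in X$ and normals $\eta^k\in\mathcal N_{Z_T(p^k)}(x^k)$ with $\|\eta^k+e^k\|\le\frac12$. Apply Lemma 2.1(a) to the mapping $x\mapsto F(x)-F(p^k)-T$. Together with (2.1) and Lemma 2.3(b), this gives

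$$
\eta^k\in\limsup_{x\to x^k}F'(x)^\top N(T).
$$

By a diagonal argument and (3.1), each accumulation point $(\eta,e)$ of $(\eta^k,e^k)$ satisfies $\eta\in X^\perp$. Since $e\in X$ is a unit vector, we get $\|\eta+e\|\ge1$, a contradiction.

*Step 4: conclusion.* Let $\delta_k:=\|x^k-z^k\|\ge d_k$. By Step 3, we may assume that $(x^k-z^k)/\delta_k$ tends to a unit vector $u\in X^\perp$. From (3.5) and $\rho_k=o(\delta_k)$, we obtain

$$
T\ni F_k(x^k)/\delta_k\to QAu .
$$

Hence, $Au\in T$. Tightness gives $u\in X$, which is impossible. ∎

*Proof of Theorem 3.3.* The implication (a)⇒(b) belongs to the general part of Theorem 3.2, and (b)⇒(c) is trivial.

Assume (c), and write $T\in\mathfrak T$ as $\mathcal T_K(y)$ with $y$ close to $\bar y$. By (2.1), we have $\mathcal M(z,F(z)-y)=F'(z)^\top N(T)$ for all $z$. Asymptotic regularity at $(\bar z,\bar y-y)$ and the inclusion $N(T)\subset L(T)^\perp$ yield (3.1).

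Assume (d), and fix $(p,w)\in\operatorname{gph}\Phi$ near $(\bar z,0)$. Put $y:=F(p)-w$ and $T:=\mathcal T_K(y)\in\mathfrak T$. Near $y$, the set $K$ equals $y+T$. Hence, near $p$, the set $\Phi^{-1}(w)$ equals $Z_T(p)$, and $\operatorname{dist}(w,\Phi(z))=\operatorname{dist}(F(z)-F(p),T)$. Since $\mathfrak T$ is finite, Proposition 3.5 gives (a). ∎

We can now identify the exact constant.

*Proof of (c)⇒(d) in Theorem 3.2 for smooth disjunctive $\Phi$.* Suppose that there is a $\kappa$-critical sequence at a point of $O$, which we take to be $(\bar z,0)$. By (c), $\Phi$ is asymptotically regular on $O$. Thus, (3.1) holds and Proposition 3.5 applies.

Put $y^k:=F(z^k)-w^k$. Limiting normals are limits of regular ones. After an arbitrarily small change of $w^k$, we may therefore assume that the distance from $w^k/\|w^k\|$ to $\widehat{\mathcal N}_K(y^k)$ tends to zero. Along a subsequence, $T:=\mathcal T_K(y^k)$ is constant and $w^k/\|w^k\|\to\lambda$, where

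$$
\|\lambda\|=1,\qquad\kappa\|A^\top\lambda\|<1,\qquad\langle\lambda,v\rangle\le0\quad\text{for all }v\in T. \tag{3.6}
$$

Since $y^k-\bar y\in L(T)$, we have $\operatorname{dist}(F(z^k)-\bar y,T)\le\|w^k\|$. By (3.3), there are $x^k\in Z_T(\bar z)$ with $\|x^k-z^k\|=O(\|w^k\|)$. Then $F(x^k)-F(z^k)+w^k\in T$. Dividing by $\|w^k\|$ and passing to the limit along a subsequence shows that the set

$$
\{u\mid Au+\lambda\in T\}
$$

is nonempty. Let $u$ be an element of minimal norm, and put $v:=Au+\lambda$. From (3.6), we obtain $1\le-\langle A^\top\lambda,u\rangle$ and, thus, $\|u\|>\kappa$.

The vector $-u$ is a regular normal to this set at $u$. Robinson's theorem and Lemma 2.1(b) give $-u\in A^\top N(T')$ for $T':=\mathcal T_T(v)$. By Lemma 2.3, $N(T')=\mathcal N_K(y)$ holds for some $y$ with $(\bar z,\bar y-y)\in O$. Hence, (c) provides $\nu\in N(T')$ with $-u=A^\top\nu$ and $\|\nu\|\le\kappa\|u\|$. As $v\in L(T')$, we have $\langle\nu,v\rangle=0$. Therefore,

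$$
\|u\|^2=-\langle\nu,Au\rangle=\langle\nu,\lambda\rangle\le\kappa\|u\|,
$$

contradicting $\|u\|>\kappa$. ∎

### 3.3 Two consequences

Metric subregularity at a single point cannot be decided by linearization. Its uniform version can, much as in the Lyusternik–Graves theorem.

**Corollary 3.6.** *Let $\Phi$ be smooth disjunctive, and let $\kappa(z)$ be the supremum of the subregularity moduli of the polyhedral mapping $u\mapsto F'(z)u-\mathcal T_K(\bar y)$. Then*

$$
\limsup_{(z,w)\to(\bar z,0)}\operatorname{subreg}\Phi(z,w)=\limsup_{z\to\bar z}\kappa(z),
$$

*where both upper limits include the reference point.*

*Proof.* Apply (1.1) to $\Phi$ and to each linearization. By (2.1) and Lemma 2.3(a), the same matrices $F'(z)$ and cones $N(T)$ occur on both sides. ∎

Theorem 3.2(c) only asks for *some* short multiplier. It nevertheless controls the particular multipliers generated by penalty methods.

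**Corollary 3.7.** *Let $\Phi$ be definable or smooth disjunctive with $\operatorname{mult}\Phi\le\kappa$ near $(\bar z,0)$, where $\kappa>0$. Let $f$ be $\ell$-Lipschitz near $\bar z$. Suppose that $(z^k,w^k)\to(\bar z,0)$ within the graph, $\varepsilon^k\to0$, $\xi^k\in\partial f(z^k)$, $\sigma_k>0$, and*

$$
\sigma_kw^k\in\Lambda(z^k,w^k,\varepsilon^k-\xi^k).
$$

*Then $\limsup_k\|\sigma_kw^k\|\le\kappa\ell$.*

*Proof.* Otherwise, division by $\|\sigma_kw^k\|$ along a subsequence produces a $\kappa$-critical sequence. ∎

## 4 Lipschitzian nonlinear programs

We now consider the constraints studied by Mehlitz (2021),

$$
\varphi_i(z)\le0\quad(i\in I),\qquad\varphi_i(z)=0\quad(i\in J), \tag{P}
$$

with finite disjoint index sets and locally Lipschitz functions. The associated mapping is $\Phi(z):=\varphi(z)-(\mathbb R_-^I\times\{0\}^J)$. We fix a feasible point $\bar z$ with active set $I(\bar z):=\{i\in I\mid\varphi_i(\bar z)=0\}$. For $I'\subset I(\bar z)$, put

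$$
\mathcal M_{I'}(z):=\sum_{i\in I'}\mathbb R_+\partial\varphi_i(z)+\sum_{i\in J}\mathbb R_+\bigl(\partial\varphi_i(z)\cup\partial(-\varphi_i)(z)\bigr).
$$

For $(z,w)\in\operatorname{gph}\Phi$ near $(\bar z,0)$, scalarization of the coderivative and the sum rule give

$$
\mathcal M(z,w)\subset\mathcal M_{I'}(z),\qquad I':=\{i\in I\mid\varphi_i(z)=w_i\}. \tag{4.1}
$$

We recall RCPLD in the form of Mehlitz (2021, Definition 3.11).

**Definition 4.1.** Let the functions $\varphi_i$, $i\in J$, be $C^1$, and let $\widetilde J\subset J$ index a basis of the span of their gradients at $\bar z$. Then *$\partial^\square$-RCPLD* holds at $\bar z$ if the following conditions are met.

(i) The family $(\nabla\varphi_i(z))_{i\in J}$ has constant rank near $\bar z$.

(ii) Let $I'\subset I(\bar z)$ and $\xi_i\in\partial^\square\varphi_i(\bar z)$, $i\in I'$. Suppose that a nontrivial linear combination of these vectors and of $(\nabla\varphi_i(\bar z))_{i\in\widetilde J}$ vanishes, with nonnegative coefficients on $I'$. Then, for arbitrary sequences $z^k\to\bar z$ and $\xi_i^k\to\xi_i$ with $\xi_i^k\in\partial^\square\varphi_i(z^k)$, the vectors $(\xi_i^k)_{i\in I'}$ and $(\nabla\varphi_i(z^k))_{i\in\widetilde J}$ are jointly linearly dependent for large $k$.

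The next condition allows nonsmooth equations as well.

**(B)** There is $\kappa>0$ such that, for all $z$ near $\bar z$ and all $I'\subset I(\bar z)$, each $\eta\in\mathcal M_{I'}(z)$ can be written as

$$
\eta=\sum_{i\in I'\cup J}\lambda_i\xi_i,\qquad\xi_i\in\partial^{\rm c}\varphi_i(z),\qquad\|\lambda\|\le\kappa\|\eta\|.
$$

No signs are prescribed in (B). By compactness, (B) follows from the nonsmooth Mangasarian–Fromovitz condition. It also holds for piecewise affine data. There, only finitely many polytopes occur as Clarke subdifferentials, and Carathéodory's theorem applies to their vertices. The argument of Mehlitz (2021, Lemma 3.12) covers the third criterion.

**Lemma 4.2.** *Condition (B) follows from $\partial$-RCPLD, and one can then take $\lambda_i\ge0$ for $i\in I'$.*

*Proof.* Otherwise, there are $I'$, points $z^k\to\bar z$, and unit vectors $\eta^k\in\mathcal M_{I'}(z^k)$ without such a representation of norm at most $k$. By (i), the equality gradients can be restricted to $\widetilde J$. The Carathéodory reduction of Andreani et al. (2012, Lemma 1) discards inequality indices until the remaining subgradients and these gradients are linearly independent. It keeps the inequality coefficients nonnegative.

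Along a subsequence, the remaining index set is constant and the subgradients converge. The coefficients are unbounded. Normalizing them and passing to the limit produces a vanishing combination as in (ii), which contradicts the linear independence. ∎

**Theorem 4.3.** *The mapping associated with (P) is uniformly subregular at $(\bar z,0)$ under each of the following assumptions.*

*(a) The functions $\varphi_i$ are definable and (B) holds. In particular, $\partial$-RCPLD suffices for definable data.*

*(b) $\partial^{\rm c}$-RCPLD holds. Here, definability is not needed.*

*Proof.* (a) Suppose that the modulus exceeds the constant $\kappa$ from (B) at a point of the graph close to $(\bar z,0)$. Take the curve provided by Lemmas 2.1(c) and 3.4. Its active set $I':=\{i\in I\mid\varphi_i(z(t))=w_i(t)\}$ is constant for small $t$. By (4.1), we can represent $\eta(t)$ as in (B). Lemma 2.2(b) yields

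$$
\langle\eta,\dot z\rangle=\sum_{i\in I'\cup J}\lambda_i\dot w_i\le\kappa\|\eta\|\|\dot w\|,
$$

contradicting (3.2).

(b) We first establish a functional dependence between the constraints. For smooth data, this idea is due to Andreani et al. (2005). Put $h:=(\varphi_i)_{i\in\widetilde J}$ and $V(z):=\operatorname{Im}h'(z)^\top$. Call $I'\subset I(\bar z)$ *dependent* if $\sum_{i\in I'}\lambda_i\xi_i\in V(\bar z)$ holds for some nonzero $\lambda\ge0$ and some $\xi_i\in\partial^{\rm c}\varphi_i(\bar z)$.

*Claim.* If $I'$ is dependent, then no points $z,p$ near $\bar z$ satisfy both $h(z)=h(p)$ and $\varphi_i(z)>\varphi_i(p)$ for all $i\in I'$.

We may assume that $I'$ is minimal with respect to inclusion. For $\xi\in\Xi(z):=\prod_{i\in I'}\partial^{\rm c}\varphi_i(z)$, consider the subspace

$$
E(z,\xi):=\Bigl\{\lambda\in\mathbb R^{I'}\Bigm|\sum_{i\in I'}\lambda_i\xi_i\in V(z)\Bigr\}.
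$$

Call $(z,\xi)$ a *circuit* if this subspace is a line spanned by a strictly positive vector.

By minimality, no subspace $E(\bar z,\xi)$ meets the boundary of the nonnegative orthant away from zero. Hence, $(\bar z,\xi)$ is a circuit as soon as $E(\bar z,\xi)$ contains a nonzero nonnegative vector. The set of these $\xi$ is nonempty and closed.

Let $(\bar z,\xi)$ be a circuit, and let $(z^k,\xi^k)\to(\bar z,\xi)$ with $\xi^k\in\Xi(z^k)$. By (ii), $E(z^k,\xi^k)\ne\{0\}$ for large $k$. Unit vectors from these subspaces accumulate only in $E(\bar z,\xi)$, so eventually each of them is strictly positive or strictly negative. Thus, $(z^k,\xi^k)$ is a circuit for large $k$.

Taking $z^k=\bar z$ and using that $\Xi(\bar z)$ is connected, we see that all pairs $(\bar z,\xi)$ are circuits. Since $\Xi$ is locally bounded and outer semicontinuous, the same is true for all $z$ near $\bar z$ and all $\xi\in\Xi(z)$.

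For $\xi\in\Xi(\bar z)$, the subspace $W:=V(\bar z)+\operatorname{span}\{\xi_i\mid i\in I'\}$ does not change if any single $\xi_i$ is omitted. Replacing one component at a time shows that $W$ is independent of $\xi$. Fix $i_0\in I'$, put $g:=(\varphi_i)_{i\in I'\setminus\{i_0\}}$, and let the rows of $B$ form a basis of $W^\perp$. All matrices in the Clarke Jacobian of

$$
\Psi(z):=(h(z),g(z),Bz)
$$

at $\bar z$ are invertible. By the inverse function theorem of Clarke (1983, Theorem 7.1.1), $\Psi$ maps a neighborhood of $\bar z$ onto an open box in a bi-Lipschitz way.

Set $\Theta:=\varphi_{i_0}\circ\Psi^{-1}$. At almost every $z$ in this neighborhood, all $\varphi_i$ are differentiable, $\Psi'(z)$ is invertible, and $\Theta$ is differentiable at $\Psi(z)$. The gradients belong to $\Xi(z)$ and therefore form a circuit. By the chain rule, the partial derivatives of $\Theta$ are almost everywhere negative in the second block and zero in the third. Hence, $\Theta$ is nonincreasing in the second block and independent of the third. This proves the claim.

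By compactness, there is $c>0$ such that, for $z$ near $\bar z$ and each nonempty $I'\subset I(\bar z)$ which is not dependent,

$$
\operatorname{dist}(\xi,V(z))\ge c\qquad\text{for all }\xi\in\operatorname{conv}\bigcup_{i\in I'}\partial^{\rm c}\varphi_i(z). \tag{4.2}
$$

Fix $(p,w)\in\operatorname{gph}\Phi$ near $(\bar z,0)$, and put

$$
H:=\{x\mid h(x)=h(p)\},\qquad r(x):=\max\bigl(\{0\}\cup\{\varphi_i(x)-w_i\mid i\in I(\bar z)\}\bigr).
$$

For $z'\in H$ near $p$, let $x$ minimize $r+\frac c2\|\cdot-z'\|$ on $H$. Then $\|x-z'\|\le2r(z')/c$, so $x$ is near $p$.

Suppose that $r(x)>0$. The indices attaining the maximum satisfy $\varphi_i(x)>w_i\ge\varphi_i(p)$. By the claim, they do not form a dependent set, and Fermat's rule contradicts (4.2). Thus, $r(x)=0$. By (i), all equality functions are constant on the manifold $H$ near $p$. Hence, $x\in\Phi^{-1}(w)$.

Finally, since $h'(\bar z)$ is surjective, each $z$ near $p$ lies within distance $C\|h(z)-h(p)\|$ of some $z'\in H$, where $C$ is independent of $p$. Lipschitz continuity of $r$ now gives the error bound with a constant independent of $(p,w)$. ∎

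For Clarke regular functions, the two versions of RCPLD coincide. Without Clarke regularity, the limiting version alone is not enough.

**Example 4.4.** Put $\psi(s):=e^{-1/s^2}\sin(1/|s|)$ for $s\neq0$ and $\psi(0):=0$. The set of all $s$ with $0<|s|<1/4$ and $\psi(s)\ge0$ consists of disjoint compact intervals $J_k$ which accumulate only at $0$. Choose $C^\infty$ functions $\beta_k\ge0$ with disjoint compact supports avoiding $0$ such that $\beta_k=1$ near $J_k$. If $\varepsilon_k>0$ tends to zero sufficiently fast, then $\chi:=\sum_k\varepsilon_k\beta_k$ is $C^\infty$ and flat at $0$. Consider

$$
\varphi_1(z):=\min\{\psi(z_1)-z_2,\ \psi(z_1)+z_2,\ \chi(z_1)\}\le0
$$

near the origin.

The third function can be active only if $\psi(z_1)\ge0$, and then its gradient vanishes. Limiting subgradients of a minimum are gradients of active functions. Thus, each limiting subgradient is either zero or has norm at least $1$. Consequently, $\partial$-RCPLD holds, and $\operatorname{mult}\Phi\le1$ near the origin.

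Locally, the infeasible set is $\{z\mid|z_2|<\psi(z_1)\}$, whatever the numbers $\varepsilon_k$ are. Let $z^k:=(s_k,0)$, where $s_k$ is the midpoint of $J_k$, and let $d_k>0$ be its distance to the feasible set. Choosing $\varepsilon_k\le d_k^{\,k}$ gives $\varphi_1(z^k)\le d_k^{\,k}$. Hence, not even a Hölder error bound holds.

In particular, (1.1) fails for general piecewise $C^\infty$ mappings. This does not conflict with Theorem 3.3, where the three alternatives would be perturbed separately. The next example shows that Theorem 3.3 does not extend to definable mappings, so the multiplier bound is really needed there.

**Example 4.5.** Consider $\varphi_1(z):=\max\{|z_1z_2|,|z_2|-z_1^2\}\le0$. The feasible set is the $z_1$-axis, and the points $(t,t^2)$ violate every linear error bound at the origin.

Off the axis, $0\notin\partial\varphi_1(z)$ holds. On the axis, $\partial\varphi_1(z)$ generates the cone $\{0\}\times\mathbb R$. As $z$ approaches any point of the axis, all subgradients satisfy $|\xi_1|\le o(1)|\xi_2|$. Near the origin, this holds because the first function is active only if $|z_2|\le2z_1^2$. Thus, $\Phi$ is asymptotically regular at every point of its graph.

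For smooth data, we obtain a characterization of RCPLD itself.

**Corollary 4.6.** *If all functions in (P) are $C^1$, the following statements are equivalent.*

*(a) RCPLD holds at $\bar z$.*

*(b) $\Phi$ is uniformly subregular at $(\bar z,0)$.*

*(c) Each system obtained from (P) by deleting a possibly empty set of inequalities is asymptotically regular at $\bar z$.*

*Proof.* Theorem 3.3 gives (b)⇔(c), and Theorem 4.3 gives (a)⇒(b).

Under (b), we have $\operatorname{mult}\Phi\le\kappa$ near $(\bar z,0)$ for some $\kappa>0$. At each $z$ near $\bar z$, every $I'\subset I(\bar z)$ is the active set for some small $w$. For $I'=\varnothing$, we find that the nonzero singular values of the equality Jacobian are at least $1/\kappa$. Its rank is therefore locally constant.

Suppose that Definition 4.1(ii) fails for $I'$, coefficients $\lambda$, and $z^k\to\bar z$. Then $\lambda_{I'}\ne0$, while

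$$
\eta^k:=\sum_{i\in I'\cup\widetilde J}\lambda_i\nabla\varphi_i(z^k)\to0 .
$$

Along a subsequence, these gradients are linearly independent. By the constant rank property, every representation of $\eta^k$ over $I'\cup J$ then has the coefficients $\lambda_{I'}$ on $I'$. This contradicts the multiplier bound. ∎

## 5 Applications

### 5.1 Mathematical programs with complementarity constraints

For $C^1$ data, consider the system

$$
g(z)\le0,\qquad h(z)=0,\qquad0\le G_i(z)\perp H_i(z)\ge0\quad(i\in I^{\rm cc}). \tag{CC}
$$

We write it as $F(z)\in K$, where $F$ collects all constraint functions. At a feasible point $\bar z$, put $\mathcal M_{\rm cc}(z):=F'(z)^\top\mathcal N_K(F(\bar z))$. Let $\mathcal M^{\rm c}_{\rm cc}(z)$ be the larger cone in which the multipliers of biactive pairs only need to satisfy $\lambda_i^G\lambda_i^H\ge0$.

Outer semicontinuity of these mappings at $\bar z$ is known as AM- and AC-regularity, respectively (Andreani et al., 2019). The two conditions are independent. Each implies the weaker condition

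$$
\limsup_{z\to\bar z}\mathcal M_{\rm cc}(z)\subset\mathcal M^{\rm c}_{\rm cc}(\bar z) \tag{5.1}
$$

of Mehlitz (2021, Section 4).

A *reduced system* arises from (CC) by deleting some inequalities $g_i\le0$ and replacing some biactive complementarity constraints by one of the equations $G_i=0$ or $H_i=0$. We count (CC) itself as a reduced system.

**Corollary 5.1.** *The following statements are equivalent.*

*(a) The system (CC) is uniformly subregular at $(\bar z,0)$.*

*(b) Each reduced system is AM-regular at $\bar z$.*

*(c) Each reduced system satisfies (5.1).*

*In particular, all three hold if each reduced system is AC-regular at $\bar z$.*

*Proof.* Up to unconstrained coordinates, the cones in $\mathfrak T$ are the tangent cones belonging to the reduced systems. Thus, (a)⇔(b) is part of Theorem 3.3, and (b)⇒(c) is clear. The multipliers defining $\mathcal M^{\rm c}_{\rm cc}(\bar z)$ vanish on the unconstrained coordinates and therefore lie in $L(T)^\perp$. Hence, (c) implies (3.1). ∎

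Neither strict complementarity nor an error bound for the individual branches is required. Theorem 3.3 applies in the same way to or- and vanishing constraints.

### 5.2 Bilevel optimization

Let $\vartheta(x):=\inf_y\{j(x,y)\mid g(x,y)\le0\}$ be the lower level value function of an optimistic bilevel program. Its value function reformulation is

$$
\min_{x,y}\{f(x,y)\mid G(x,y)\le0,\ g(x,y)\le0,\ j(x,y)-\vartheta(x)\le0\}. \tag{VFR}
$$

We assume that the data and $\vartheta$ are locally Lipschitz. A local minimizer is *partially calm* (Ye and Zhu, 1995) if, for some $\sigma>0$, it locally minimizes $f+\sigma(j-\vartheta)$ subject to the remaining constraints.

Mehlitz (2021, Section 6) asks whether asymptotic regularity provides useful constraint qualifications for nonlinear bilevel programs. For definable data, none of the three sufficient criteria from that paper reaches beyond partial calmness.

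**Corollary 5.2.** *A local minimizer of (VFR) is partially calm if $\partial^{\rm c}$-RCPLD holds there, or if the constraint data are definable and (B) holds there.*

*Proof.* The function $\vartheta$ is definable whenever $j$ and $g$ are. By Theorem 4.3, nearby points which satisfy the remaining constraints lie within distance $\kappa(j-\vartheta)$ of the feasible set. Take $\sigma$ larger than $\kappa$ times a Lipschitz constant of $f$. ∎

Asymptotic regularity at a single point can hold without partial calmness, even for a jointly convex lower level.

**Example 5.3.** Let the follower minimize $y_1^2+y_2$ subject to $y_2\ge0$ and $y_2\ge\pm y_1-x$. Then $\vartheta(x)=\max\{0,-x\}$, and each lower level solution has $y_1=0$. The origin is therefore optimal for $f(x,y):=x^2+y_1$.

At the origin, the Clarke subgradients of the constraints include $(0,0,\pm1)$, $(-1,\pm1,-1)$, and $(1,0,1)$. They generate the cone $\mathbb R^3$, so the origin is A$\partial^{\rm c}$-regular in the sense of Mehlitz (2021, Definition 3.7). However, at the admissible points $(t,-t,0)$, the penalized objective equals $(1+\sigma)t^2-t$. This is negative for small $t>0$, so partial calmness fails.

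## 6 Conclusions and perspectives

For definable mappings and smooth disjunctive systems, uniform error bounds are equivalent to bounds on the shortest multipliers, with the same constant. In the disjunctive case, they are also equivalent to asymptotic regularity under perturbations of the right-hand side. These results characterize smooth RCPLD. We have also determined to what extent its nonsmooth versions yield error bounds.

Two limitations remain. First, our criteria characterize the uniform property, and they are only sufficient for subregularity at a single point. Second, we do not know whether (1.1) holds for $F(z)-K$ when $F$ is merely $C^1$ and $K$ is an arbitrary closed definable set. A positive answer would cover semidefinite complementarity and rank constraints with nondefinable data.

## References

- R. Andreani, G. Haeser, M. L. Schuverdt, P. J. S. Silva (2012). A relaxed constant positive linear dependence constraint qualification and applications. *Math. Program.* 135.
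- R. Andreani, G. Haeser, L. D. Secchin, P. J. S. Silva (2019). New sequential optimality conditions for mathematical programs with complementarity constraints and algorithmic consequences. *SIAM J. Optim.* 29.
- R. Andreani, J. M. Martínez, A. Ramos, P. J. S. Silva (2016). A cone-continuity constraint qualification and algorithmic consequences. *SIAM J. Optim.* 26.
- R. Andreani, J. M. Martínez, M. L. Schuverdt (2005). On the relation between constant positive linear dependence condition and quasinormality constraint qualification. *J. Optim. Theory Appl.* 125.
- J. Bolte, A. Daniilidis, A. Lewis, M. Shiota (2007). Clarke subgradients of stratifiable functions. *SIAM J. Optim.* 18.
- J. Bolte, E. Pauwels, C. Traoré (2026). The adjoint state method for parametric definable optimization without smoothness or uniqueness. arXiv:2603.26503.
- F. H. Clarke (1983). *Optimization and Nonsmooth Analysis.* Wiley.
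- A. Daniilidis, D. Drusvyatskiy (2017). Sweeping by a tame process. *Ann. Inst. Fourier* 67.
- L. van den Dries, C. Miller (1996). Geometric categories and o-minimal structures. *Duke Math. J.* 84.
- H. Gfrerer (2019). Linearized M-stationarity conditions for general optimization problems. *Set-Valued Var. Anal.* 27.
- H. Gfrerer, B. S. Mordukhovich (2017). Robinson stability of parametric constraint systems via variational analysis. *SIAM J. Optim.* 27.
- L. Guo, J. Zhang, G.-H. Lin (2014). New results on constraint qualifications for nonlinear extremum problems and extensions. *J. Optim. Theory Appl.* 163.
- A. J. Hoffman (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.
- A. D. Ioffe, J. V. Outrata (2008). On metric and calmness qualification conditions in subdifferential calculus. *Set-Valued Anal.* 16.
- A. Y. Kruger (2015). Error bounds and metric subregularity. *Optimization* 64.
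- P. Mehlitz (2020). Asymptotic stationarity and regularity for nonsmooth optimization problems. *J. Nonsmooth Anal. Optim.* 1.
- P. Mehlitz (2021). Asymptotic regularity for Lipschitzian nonlinear optimization problems with applications to complementarity-constrained and bilevel programming. arXiv:2105.01985.
- L. Minchenko, S. Stakhovski (2011). Parametric nonlinear programming problems under the relaxed constant rank condition. *SIAM J. Optim.* 21.
- S. M. Robinson (1976). Stability theory for systems of inequalities, part II: differentiable nonlinear systems. *SIAM J. Numer. Anal.* 13.
- S. M. Robinson (1981). Some continuity properties of polyhedral multifunctions. *Math. Program. Study* 14.
- R. T. Rockafellar, R. J.-B. Wets (1998). *Variational Analysis.* Springer.
- M. Xu, J. J. Ye (2020). Relaxed constant positive linear dependence constraint qualification and its application to bilevel programs. *J. Global Optim.* 78.
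- M. Xu, J. J. Ye (2023). Relaxed constant positive linear dependence constraint qualification for disjunctive systems. *Set-Valued Var. Anal.* 31.
- J. J. Ye, D. L. Zhu (1995). Optimality conditions for bilevel programming problems. *Optimization* 33.
- X. Y. Zheng, K. F. Ng (2007). Metric subregularity and constraint qualifications for convex generalized equations in Banach spaces. *SIAM J. Optim.* 18.
- X. Y. Zheng, K. F. Ng (2009). Calmness for L-subsmooth multifunctions in Banach spaces. *SIAM J. Optim.* 19.
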